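# The List Heuristic for Vertex Cover on Random Graphs with Given Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract**

The list decreasing heuristic for vertex cover has worst-case ratio about $\sqrt{\Delta}/2$. We study it on a uniformly random simple graph with an arbitrary degree sequence, with ties broken independently of the edges. For every degree sequence, the probability that its cover exceeds $1.4654$ times the optimum by more than $t$ is exponentially small in $t$. The constant cannot be lowered to $1.4645$, for this or any other ordering chosen from the degrees alone.

Keywords: vertex cover, list heuristic, degree sequence, random graph, switching

## 1 Introduction

A *vertex cover* of a graph is a set of vertices that meets every edge. Finding the smallest size $Opt$ of a cover is NP-hard. The endpoints of a maximal matching give a cover of size at most $2\,Opt$. Under the unique games conjecture no smaller constant ratio is possible in polynomial time unless P = NP [2], and a recent preprint [3] removes the need for that conjecture.

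A *list heuristic* scans the vertices once, in an order fixed from their degrees, and selects each vertex that still has an uncovered edge. Avis and Imamura [1] proved that the order of nonincreasing degree has ratio at most $\sqrt{\Delta}/2+3/2$, where $\Delta$ is the maximum degree, and that no order beats $\sqrt{\Delta}/2$. Their bad examples combine a special degree sequence with a special placement of the edges. Since the order depends only on the degrees, it is natural to ask whether the degrees alone can be to blame. Is there a degree sequence for which the heuristic is bad on most realizations? How bad is the worst degree sequence?

Earlier average-case results randomize the order or use other graph models. The heuristic of Delbot and Laforest [4], whose decisions depend on one another, has expected ratio below two on each graph when the order is random [5]. Gast and Hauptmann [6] round a linear program to get expected ratio $2-f(\beta)$, with $f(\beta)>0$, on random power law graphs of exponent $\beta>2$. A variant of the greedy algorithm is asymptotically optimal on hyperbolic random graphs [7]. The closest result we know is due to Censor-Hillel, Dudeja and Giakkoupis [8], building on [9]. When edges appear independently, they show that the selection rule of [1], with an order computed from the edge probabilities, has expected cost at most three times the expected optimum.

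In this paper we determine the ratio on typical realizations of the worst degree sequence to within $0.001$. We show that, for every degree sequence, the list decreasing heuristic selects at most $1.4654\,Opt+t$ vertices on all but an exponentially small (in $t$) fraction of the realizations. Ties are broken by the vertex labels, and nothing is assumed about the degrees. We also give degree sequences on which every list heuristic typically has ratio above $1.4645$. The upper bound uses switchings, as do other results for arbitrary degrees such as [10], together with the interpolation method from the theory of spin glasses.

## 2 Preliminaries

Vertex sets are ordered. We write $C(G)$ for the set of vertices of $G$ that have a later neighbour, and $\tau(G)$ for the minimum size of a cover. A loop must be covered by its vertex. The number of edges of the induced subgraph $G[U]$ is $m(U)$.

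Let $r=(r_v)$ be a vector of degrees with even sum $M$. The *random pairing* is the multigraph obtained by giving each vertex $v$ a set of $r_v$ points and choosing a uniform perfect matching of all the points. We write $G(N,m)$ for the uniform simple graph with $N$ vertices and $m$ edges. We use two known facts.

**Fact 1.** *(a) Conditioned on being simple, the random pairing is uniform on the simple graphs with degrees $r$. If $\max r_v\le M^{1/5}$, it is simple with probability $e^{-o(M)}$ [11].*

*(b) Suppose a graph parameter changes by at most one when an edge is added. In the random pairing, and in $G(N,M/2)$, it differs from its mean by $\eta M$ or more with probability at most $2e^{-\Omega(\eta^2M)}$ (Azuma's inequality; see [12, 13]).*

**Fact 2** ([14, 15])**.** *If $2m/N\to c\in(0,e]$ and $\omega e^\omega=c$, then $\mathbb E\,\tau(G(N,m))/N\to(c-\omega-\omega^2/2)/c$.*

The cited papers state this for the matching number. For $c<e$ they show that repeatedly deleting a leaf and its neighbour leaves $o(N)$ edges, and each such deletion lowers both the matching number and $\tau$ by one. The case $c=e$ follows because an edge changes $\tau$ by at most one.

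Now let $V=\{1,\dots,n\}$, let $d_1\ge\dots\ge d_n$ be a graphical sequence, and let $\mathcal G$ be the set of simple graphs on $V$ with these degrees. A *switch* replaces two disjoint edges $ab,cd$ by two non-edges $ac,bd$. The next lemma is an injective form of the familiar fact that balancing two degrees does not reduce the number of realizations.

**Lemma 3.** *Let $u<w$ and $x\in R\subseteq V\setminus\{u,w\}$. Consider the graphs in $\mathcal G$ that contain $xw$ but not $xu$, and in which $u$ has fewer neighbours in $R$ than $w$ has. There is an injection from these graphs into $\mathcal G$ that acts on each graph by a switch from $xw,zu$ to $xu,zw$, for some $z\notin R$.*

*Proof.* Let $Z$ be the set of vertices outside $R\cup\{u,w\}$ adjacent to exactly one of $u$ and $w$. Suppose $a$ of them are adjacent to $u$ and $b$ to $w$. Since $d_u\ge d_w$, we have $a\ge b+1$.

Group the graphs according to $Z$ and the edges that do not join $Z$ to $\{u,w\}$. The graphs in a group correspond to the $a$-subsets of $Z$. Each $a$-subset contains $a$ subsets of size $a-1$, and each of those lies in $b+1\le a$ subsets of size $a$. By Hall's theorem we can delete one element $z$ from each $a$-subset so that the results are distinct. This defines the switches. The group can be recovered from the new graph, so the map is injective. □

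Take $R=\{x\}$, and leave unchanged the graphs that contain both $xw$ and $xu$. This gives an injection from the graphs containing $xw$ to those containing $xu$, which we call *shifting $xw$ to $xu$*. It uses at most one switch, and can delete only $xw$ and an edge at $u$.

The constant in our upper bound is

$$\rho=\sup_{\omega>0}\ \frac{c-1+e^{-c}}{c-\omega-\omega^2/2},\qquad\text{where } c=\omega e^{\omega}. \tag{1}$$

Taking $\omega=1$ gives $\rho>1.4645$. To check that $\rho<\gamma:=1.4654$, put $h(c)=\gamma(c-\omega-\omega^2/2)-(c-1+e^{-c})$. Then $h'(c)=\gamma(1-e^{-\omega})-(1-e^{-c})$, and $h''$ has the sign of $\ln\gamma+\omega e^\omega-2\omega-\ln(1+\omega)$. This last function is convex, positive at $0$, and positive for $\omega\ge1.03$. Since $h(0)=h'(0)=0$, the function $h$ starts by increasing and has at most one local minimum with $c>0$.

At $\omega=1.03$ we have $h'<0$. At $\omega=1.04$ we have $0<h'<0.0002$ and $h>0.00014$. The two values of $c$ differ by less than $0.06$, so the local minimum is positive and $h>0$ throughout. The quotient in (1) tends to $1$ at both ends, so its supremum is attained and is less than $\gamma$.

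**Lemma 4.** *Let $\varphi:(0,\infty)\to[0,1]$ be nonincreasing, with bounded support and integral $1$. Then*

$$\int_0^\infty\!\!\int_0^t\varphi(t)^y\,dy\,dt\ \le\ \rho\left(\int_0^\infty\!\!\int_0^1\varphi(t)^y\,dy\,dt-\frac12\right).$$

*Proof.* Let $T(u)$ be the length of the interval $\{t:\varphi(t)>u\}$. Since $\varphi^y=\int_0^\varphi yu^{y-1}du$, the two double integrals equal

$$\int_0^1\!\!\int_0^\infty yu^{y-1}\max(T(u)-y,0)\,dy\,du\qquad\text{and}\qquad\int_0^1\!\!\int_0^1yu^{y-1}T(u)\,dy\,du.$$

The first is convex in $T$ and the second is linear. Choose $t$ with density $\varphi$ and put $\theta=\varphi(t)$. Then $T(u)=\mathbb E[\theta^{-1}\mathbf 1_{u<\theta}]$. By Jensen's inequality it suffices to treat $T=\theta^{-1}\mathbf 1_{(0,\theta)}$ for a fixed $\theta\in(0,1]$, that is, $\varphi=\theta\,\mathbf 1_{(0,1/\theta)}$.

For $\theta=1$ the claim is $1/2\le\rho/2$. For $\theta=e^{-\omega}$ and $c=\omega e^\omega$ it is $(c-1+e^{-c})/\omega^2\le\rho\,(c-\omega-\omega^2/2)/\omega^2$, which holds by (1). □

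For a degree vector $r$ with sum $M>0$, let $t_v=\frac1M\sum_{w>v}r_w$. Summing over the vertices with $r_v>0$, define

$$\Phi(r)=\sum_v\bigl(1-(1-t_v)^{r_v}\bigr),\qquad \Psi(r)=\max_{0\le s\le1}\Bigl[\sum_v\bigl(1-(1-s)^{r_v}\bigr)-\frac{Ms^2}2\Bigr].$$

The bound on $\tau$ in the next lemma is a form of the known replica symmetric bound [16, 17, 18]. We need it uniformly in $r$, so we include a proof. It follows the random walk interpolation of Salez [13] and of Lelarge and Oulamara [18].

**Lemma 5.** *Fix $\eta>0$. Let $H$ be a uniform simple graph with degrees $r$, where $M$ is large and $\max r_v\le M^{1/5}$. With probability $1-e^{-\Omega(M)}$, uniformly in $r$,*

$$|C(H)|\le\Phi(r)+\eta M\qquad\text{and}\qquad\tau(H)\ge\Psi(r)-\eta M.$$

*Proof.* By Fact 1 it suffices to prove both bounds in expectation for the random pairing, with error $o(M)$. Exposing the partners of the points of $v$ one at a time shows that $v$ has a later neighbour with probability at most $1-(1-t_v)^{r_v}+O(r_v^2/M)$. This gives the first bound.

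For the second, fix $s\in[0,1]$. Choose uniformly $a$ disjoint pairs of points and $b$ further points. Each pair becomes an edge, and each of the $b$ points independently puts a loop at its vertex with probability $s$. Let $F(a,b)$ be the expected value of $\tau$. Then $F(0,M)=\sum_v(1-(1-s)^{r_v})$, and we want a lower bound on $F(M/2,0)$.

Adding an edge or loop raises $\tau$ by one if none of its ends lies in a minimum cover, and otherwise leaves $\tau$ unchanged. Let $\ell=M-2a-b$ be the number of unused points, and let $p$ be the fraction of them whose vertex lies in no minimum cover. For $\ell\ge2$,

$$F(a,b+1)-F(a,b)=s\,\mathbb Ep,\qquad F(a+1,b)-F(a,b)=\mathbb E\,\frac{p(p\ell-1)}{\ell-1}\ge\mathbb Ep^2-\frac1\ell.$$

Since $sp\le(s^2+p^2)/2$, we get

$$F(a,b+1)\le\frac{F(a,b)+F(a+1,b)}2+\frac{s^2}2+\frac1\ell.$$

For $\ell=1$ we use $F(a,b+1)\le F(a,b)+1$ instead.

Start a walk at $(0,M)$. From $(a,b+1)$, move to $(a,b)$ if no point is unused, and otherwise to $(a,b)$ or $(a+1,b)$ with equal probability. After $i$ steps the number of unused points is distributed as $|S_i|$, where $S_i$ is a simple random walk. After $M$ steps we are at some $(a,0)$, and $F(a,0)\le F(M/2,0)$. Hence

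$$F(0,M)\le F(M/2,0)+\frac{Ms^2}2+\sum_{i<M}\mathbb E\frac1{|S_i|+1}.$$

The terms of the last sum tend to zero, so the sum is $o(M)$. □

## 3 An Upper Bound for Every Degree Sequence

In this section $G$ is uniform in $\mathcal G$ and $Opt=\tau(G)$. The list decreasing heuristic scans $1,\dots,n$ in turn. Every edge is covered by its earlier end, so the heuristic returns $C_D=C(G)$.

**Theorem 6.** *For every $\varepsilon>0$ there are $A,\delta>0$ such that, for every $n$, every graphical sequence $d_1\ge\dots\ge d_n$ and every $t\ge0$,*

$$\Pr\bigl(|C_D|>(\rho+\varepsilon)\,Opt+t\bigr)\le Ae^{-\delta t}.$$

In particular $\mathbb E|C_D|\le1.4654\,\mathbb E\,Opt+O(1)$, with an absolute additive constant. Also, $|C_D|\le1.4654\,Opt$ with probability tending to one whenever $Opt\to\infty$ in probability.

The fractional matchings used in [1] cannot give a constant below two, as the complete graph shows. Instead we cut the list into two parts. The front part has no large independent set, so every cover contains most of it. The back part is sparse, so Lemma 5 applies to it. Its internal degrees are random and unsorted, but switchings show that they are regular enough for Lemma 4 to compare $\Phi$ with $\Psi$.

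We measure everything against an integer $k$, which will be the value of $|C_D|$ and may be far smaller than $n$. An event is *negligible* if its probability is at most $e^{-\delta k}$ for all $k\ge k_0$, where $\delta>0$ and $k_0$ do not depend on $n$, on the degrees, or on the index $j$ below.

Let $U_j=\{j+1,\dots,n\}$ and $L=\lfloor\ln k\rfloor$. A *hub* of $U_j$ is a vertex of degree more than $L$ in $G[U_j]$. Given constants $\beta$ and $K$, we call $U_j$ *heavy* if $m(U_j)>Kk$, or if the degrees of its hubs in $G[U_j]$ sum to more than $\beta k$.

**Lemma 7.** *For every $\beta\in(0,1)$ there is an integer $K$ for which the following event is negligible: $\tau(G)\le k$, and for some $j\le2k$ the set $U_j$ is heavy and $\{1,\dots,j\}$ contains an independent set of size at least $\beta k$.*

*Proof.* We take $K$ large and then $k$ large. Implied constants depend only on $\beta$.

Suppose the event occurs. Put $U=U_j$, $\lambda=\max(K,\lfloor m(U)/k\rfloor)$ and $\mu=\lambda^{2/3}$. There is an independent set $B\subseteq\{1,\dots,j\}$ with $|B|\ge\beta k/2$ such that either

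(a) every vertex of $B$ has at least $\mu$ neighbours in $U$, or

(b) every vertex of $B$ has fewer than $\mu$ neighbours in $U$.

Fix $j$, $\lambda$, $B$, the case (a) or (b), and whether $m(U)>Kk$. Let $\mathcal A_0$ be the set of graphs in the event that fit these data. Let $\mathcal A_h$ be the set of graphs reachable from $\mathcal A_0$ by at most $h$ switches. For $h\le h_0=\lfloor\beta k/16\rfloor$, every graph in $\mathcal A_h$ has

$$\tau\le2k,\qquad m(B)\le k,\qquad m(U)\le(\lambda+2)k.$$

We claim that for some $\kappa=\kappa(\beta)>0$,

$$|\mathcal A_{h+1}|\ge\kappa\lambda^{1/3}|\mathcal A_h|\qquad(h<h_0). \tag{2}$$

*Case (a).* A graph in $\mathcal A_h$ has lost at most $k$ edges, so at most $2k/\mu\le|B|/2$ vertices of $B$ have fewer than $\mu/2$ neighbours in $U$. It therefore has $\Omega(k^2\mu^2)$ tuples $(b,b',x,x')$ of distinct vertices, with $b,b'\in B$ and $x,x'\in U$, such that $bx$ and $b'x'$ are edges and $bb'$ is not.

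If $xx'$ is not an edge, switch $bx,b'x'$ to $bb',xx'$. Otherwise shift $bx$ to $bb'$. Either way the new graph lies in $\mathcal A_{h+1}$ and contains $bb'$ and $xx'$. For a fixed tuple this map is at most two-to-one. A graph in $\mathcal A_{h+1}$ contains $bb'$ and $xx'$ for at most $4m(B)m(U)=O(\lambda k^2)$ tuples. Since $\mu^2/\lambda=\lambda^{1/3}$, double counting gives (2).

*Case (b).* Here degrees are taken in $G[U]$. We first find $D$ and $N$ such that, for $h\le h_0$, every graph in $\mathcal A_h$ has

- $\Omega(\lambda N)$ ordered pairs $(w,x)$ of adjacent vertices of $U$ in which $w$ has degree at least $D$, and
- $O(N)$ vertices of $U$ of degree at least $D-1$.

If $m(U)>Kk$ in $\mathcal A_0$, take $D=\lambda/4$ and $N=k$. At least $(\lambda-1)k$ edges remain in $U$, and the vertices of degree below $D$ in a minimum cover meet at most $\lambda k/2$ of them. This gives the first property, and the bound on $m(U)$ gives the second.

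Otherwise $\lambda=K$, and we take $D=L/2$ and $N=k/\lambda$. The original hubs lose at most $4h$ from their degree sum, and a hub whose degree falls below $D$ has lost over half of it. So there are at least $\beta k-8h\ge\beta k/2$ pairs. There are $O(\lambda k/L)$ vertices of degree at least $D-1$, which is $O(N)$ once $L\ge K^2$.

Now for each such pair $(w,x)$ and each $b\in B$, shift $xw$ to $xb$. A graph in $\mathcal A_h$ offers $\Omega(\lambda Nk)$ triples $(w,x,b)$, and for a fixed triple the map is injective. A graph in $\mathcal A_{h+1}$ has $O(\mu k)$ edges between $B$ and $U$, so it arises for $O(N\mu k)$ triples. Since $\lambda/\mu=\lambda^{1/3}$, we again get (2).

By (2), $\Pr(\mathcal A_0)\le(\kappa\lambda^{1/3})^{-h_0}$. The event in the lemma thus has probability at most

$$8k\,4^k\sum_{\lambda\ge K}(\kappa\lambda^{1/3})^{-h_0},$$

which is exponentially small in $k$ when $K$ is large enough. □

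We turn to the back of the list. Let $W_j$ be $U_j$ without its hubs, and let $H_j=G[W_j]$.

For a degree vector $r$, a vertex set $X$ and a set $J$ of positive integers, let $n_J(X)$ be the number of $v\in X$ with $r_v\in J$, and let $\sigma_J(X)$ be the sum of these $r_v$. We omit braces when $J$ is a singleton. Call $(i,J)$ *admissible* if $i\ge1$ and $J$ is $\{\ell\}$ or $\{\ell,\ell+1,\dots\}$ for some $\ell>i$. Define

$$\operatorname{ex}_{i,J}(r)=\max_{X<Y}\bigl[\,n_i(X)\,\sigma_J(Y)-\sigma_{i+1}(X)\,n_{J-1}(Y)\,\bigr],$$

where $X$ and $Y$ are intervals of the vertex order, all of $X$ precedes all of $Y$, and $J-1=\{a-1:a\in J\}$.

**Lemma 8.** *Fix $K$, $\eta>0$ and an admissible $(i,J)$. For each $j$, with $r$ the degree vector of $H_j$, the event that $m(U_j)\le Kk$ and $\operatorname{ex}_{i,J}(r)>\eta k^2$ is negligible.*

*Proof.* We drop the subscript $j$. Only the non-isolated vertices of $H$ matter, and there are at most $2Kk$ of them. Specify $X$ and $Y$ by the ranks of their end vertices among these. There are $O(k^4)$ choices, so we may fix one. Put

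$$f(G)=n_i(X)\,\sigma_J(Y),\qquad g(G)=\sigma_{i+1}(X)\,n_{J-1}(Y),$$

with $f=g=0$ if $m(U)>Kk$ or the ranks do not exist. Both are at most $4K^2k^2$.

The number $f$ counts the triples $(u,w,x)$ with $u\in X$, $r_u=i$, $w\in Y$, $r_w\in J$ and $xw\in E(H)$. Discard a triple if $u$ is equal or adjacent to $x$, or if $u$ has degree exactly $L$ in $G[U]$. This discards $O(kL+k^2/L)=o(k^2)$ triples.

To each remaining triple apply Lemma 3 with $R=W\setminus\{u,w\}$, which is allowed because $r_u<r_w$. The vertex $z$ lies outside $W$. The switch preserves $m(U)$. In $G[U]$ it either preserves all degrees, or raises that of $u$ and lowers that of $w$ by one, so $W$ is unchanged. In $H$ it raises $r_u$ and lowers $r_w$ by one, and $w$ stays non-isolated. Thus $X$ and $Y$ are unchanged, and the triple is now one of those counted by $g$. The new graph determines $R$, so the map on pairs (graph, triple) is injective.

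Each of the four factors in $f$ and $g$ changes by at most $\ell=\min J$. Hence $f-g$ changes by at most $\alpha k$, for a constant $\alpha$. Let

$$\mathcal B_h=\{G: f-g>\eta k^2-\alpha kh\},\qquad \Sigma_h=\sum_{G\in\mathcal B_h}f(G).$$

Our switches take $\mathcal B_h$ into $\mathcal B_{h+1}$. If $h+1\le\eta k/(2\alpha)$, every graph in $\mathcal B_{h+1}$ has $f>\eta k^2/2$ and $g\le(1-\eta/(8K^2))f$. Therefore

$$(1-o(1))\,\Sigma_h\le\sum_{G\in\mathcal B_{h+1}}g(G)\le\Bigl(1-\frac{\eta}{8K^2}\Bigr)\Sigma_{h+1}.$$

So $\Sigma_h$ grows geometrically for $\Omega(k)$ steps. Since $\Sigma_0\ge\eta k^2|\mathcal B_0|$ and $\Sigma_h\le4K^2k^2|\mathcal G|$, the event $\mathcal B_0$ is negligible. □

The next lemma is deterministic.

**Lemma 9.** *Consider a sequence of degree vectors $r$ with sums $M\to\infty$ and $\max r_v=o(M)$. Suppose that $\operatorname{ex}_{i,J}(r)\le o(M^2)$ for each admissible $(i,J)$. Then $\Phi(r)\le\rho\,\Psi(r)+o(M)$.*

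*Proof.* It suffices to show that every subsequence has a further subsequence on which the conclusion holds.

Give vertex $v$ the segment $[t_v,t_v+r_v/M)$ of $[0,1]$, so that earlier vertices lie to the right. For $a\ge0$ let $\chi_a$ be the indicator of the union of the segments with $r_v=a+1$. Pass to a subsequence on which each $\chi_a$ converges weakly in $L^2[0,1]$ to a function $q_a\ge0$. Put

$$q_\infty=1-\sum_aq_a\ge0,\qquad p_a=a!\,q_a,\qquad Q(t,y)=\sum_aq_a(t)(1-y)^a,$$

where the sums are over finite $a$. We have $1-(1-s)^{r_v}=r_v\int_0^s(1-y)^{r_v-1}dy$, and at most $M/\ell$ vertices have degree $\ell$ or more. Hence, for every $s\in[0,1]$,

$$\limsup\frac{\Phi(r)}M\le\int_0^1\!\!\int_0^tQ\,dy\,dt,\qquad\liminf\frac{\Psi(r)}M\ge\int_0^1\!\!\int_0^sQ\,dy\,dt-\frac{s^2}2. \tag{3}$$

Let $I$ and $I'$ be subintervals of $[0,1]$, with $I$ to the right of $I'$. Let $X$ and $Y$ be the sets of vertices whose segments lie in $I$ and $I'$ respectively. For $a\le b$, the hypothesis with $i=a+1$ and $J=\{b+2\}$ gives

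$$\int_Ip_a\int_{I'}p_{b+1}\le\int_Ip_{a+1}\int_{I'}p_b.$$

With $J=\{\ell,\ell+1,\dots\}$ it gives $\int_Iq_a\int_{I'}q_\infty\le(a+1)/(\ell-1)$ for all large $\ell$, so this product is zero.

From now on $t$ and $t'$ are common Lebesgue points of all these functions; almost every point is one. Shrinking $I=[t,t+h]$ and $I'=[t'-h,t']$, we obtain for $t\ge t'$, including $t=t'$,

$$p_a(t)\,p_{b+1}(t')\le p_{a+1}(t)\,p_b(t')\quad(a\le b),\qquad\qquad q_a(t)\,q_\infty(t')=0. \tag{4}$$

By the second relation, either $Q(t,\cdot)=0$, or $(q_a(t'))_a$ is a probability distribution for every $t'\le t$. We draw two consequences from the first relation.

*$Q(t,y)$ is log-concave in $y$.* Let $g(z)=Q(t,1-z)=\sum_a p_az^a/a!$. For $0<z<z'<1$, relation (4) with $t=t'$ gives

$$g'(z)g(z')-g(z)g'(z')=\sum_{a<b}\frac{(p_{a+1}p_b-p_ap_{b+1})(z^az'^b-z^bz'^a)}{a!\,b!}\ge0.$$

So $g'/g$ is nonincreasing, unless $g=0$.

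*$Q(t,y)$ is nonincreasing in $t$.* Let $t>t'$. We may assume that both coefficient sequences are probability distributions. Suppose $a<b$ and $p_a(t)p_b(t')>0$. Repeated use of (4) shows that $p_i(t)$ and $p_i(t')$ are positive for $a\le i\le b$. Multiply the inequalities $p_i(t)p_{i+1}(t')\le p_{i+1}(t)p_i(t')$ over $a\le i<b$ and cancel. This gives $q_a(t)q_b(t')\le q_b(t)q_a(t')$, which also holds trivially when its left side is zero. With $z=1-y$ we conclude that

$$Q(t',y)-Q(t,y)=\sum_{a<b}\bigl(q_b(t)q_a(t')-q_a(t)q_b(t')\bigr)(z^a-z^b)\ge0.$$

By continuity there is $s\in[0,1]$ with $s=\int_0^1Q(t,s)\,dt$. If $s=0$ then $Q=0$ almost everywhere, and (3) finishes the proof. Otherwise put $\widetilde Q(t,y)=Q(t,s)^{y/s}$.

Unless $Q(t,\cdot)$ vanishes, it is log-concave with $Q(t,0)=1$. So $Q\ge\widetilde Q$ for $0<y<s$, and $Q\le\widetilde Q$ for $y>s$. The function $\mathbf 1_{y<t}-\rho\mathbf 1_{y<s}$ is nonpositive in the first range and nonnegative in the second. Integrating over the unit square,

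$$\iint(\mathbf 1_{y<t}-\rho\mathbf 1_{y<s})\,Q\ \le\ \iint(\mathbf 1_{y<t}-\rho\mathbf 1_{y<s})\,\widetilde Q\ \le\ -\frac{\rho s^2}2.$$

The last step is Lemma 4, after scaling both variables by $s$. Here $\varphi(t)=Q(st,s)$ for $t<1/s$ and $\varphi(t)=0$ beyond, and $\varphi$ has integral $1$ by the choice of $s$. Together with (3) this proves the lemma. □

*Proof of Theorem 6.* Choose $\beta\in(0,1/7)$ with $\rho/(1-7\beta)\le\rho+\varepsilon$, and take $K$ from Lemma 7. We first show that, outside a negligible event,

$$|C(H_j)|\le\rho\,\tau(H_j)+4\beta k\qquad\text{for all } j\le2k\text{ with } m(U_j)\le Kk. \tag{5}$$

By a union bound we may fix $j$. Let $r$ be the degree vector of $H_j$ and $M$ its sum. If $M<\beta k$ then (5) is trivial, so suppose $\beta k\le M\le2Kk$. Recall that $\max r_v\le\ln k$.

Enumerate the admissible pairs. There is an integer $N$ with the following property: for $k\ge N$, every such vector with $\operatorname{ex}_{i,J}(r)\le k^2/N$ for the first $N$ pairs satisfies

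$$\Phi(r)\le\rho\,\Psi(r)+\beta k. \tag{6}$$

Indeed, counterexamples for $N=1,2,\dots$ would contradict Lemma 9. By Lemma 8, the failure of (6) is therefore negligible.

Now condition on $W_j$ and on all edges not inside $W_j$. This fixes $r$ and $m(U_j)$. Replacing $H_j$ by another simple graph with degrees $r$ changes no degree in $G$ or in $G[U_j]$, so it does not change $W_j$. Hence $H_j$ is conditionally uniform. By Lemma 5, outside a negligible event $|C(H_j)|\le\Phi(r)+\beta k$ and $\tau(H_j)\ge\Psi(r)-\beta k$. With (6) and $\rho<2$, this gives (5).

Suppose that $|C_D|=k$, that (5) holds, and that the event of Lemma 7 does not occur. Then $\tau(G)\le k$. Let $j\ge0$ be least such that $U_j$ is not heavy. Any $2k$ vertices contain an independent set of size $k$, so $j\le2k$. If $j\ge1$ then $U_{j-1}$ is heavy, so $\{1,\dots,j-1\}$ has no independent set of size $\beta k$ or more. In all cases

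$$\tau(G[\{1,\dots,j\}])\ge j-1-\beta k.$$

A vertex of $C_D$ lies in $\{1,\dots,j\}$, or lies in $C(H_j)$, or is the earlier end of one of the at most $\beta k$ edges of $G[U_j]$ that meet a hub. Therefore, for large $k$,

$$\begin{aligned}k&\le j+|C(H_j)|+\beta k\\&\le\tau(G[\{1,\dots,j\}])+\rho\,\tau(H_j)+6\beta k+1\\&\le\rho\,Opt+7\beta k,\end{aligned}$$

since the two subgraphs are vertex disjoint. So $k\le(\rho+\varepsilon)Opt$.

We have shown that the event $|C_D|=k>(\rho+\varepsilon)Opt$ is negligible. Summing over $k>t$ proves the theorem. □

The compactness argument gives no explicit values for $A$ and $\delta$. We therefore add a bound with no error term. Let $P(G)$ be the maximal matching obtained by scanning the edges greedily in lexicographic order. On average, and vertex by vertex, the list heuristic is no worse than the matching heuristic that uses $P(G)$.

**Theorem 10.** *For every graphical sequence and every vertex $v$, $\Pr(v\in C_D)\le\Pr(v\text{ is matched in }P(G))$. Hence $\mathbb E|C_D|\le2\,\mathbb E|P(G)|\le2\,\mathbb E\,Opt$.*

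*Proof.* Given a matching $P$, let $a^*$ be the partner of $a$, with $a^*=\infty$ if $a$ is unmatched. Say that a pair $ab$ *blocks* $P$ if $b<a^*$ and $a<b^*$. Then $P(G)=P$ exactly when $G$ contains $P$ and no blocking pair.

Condition on $P(G-v)=P$. Form $S$ from $\{v+1,\dots,n\}$ by replacing $w$ with $u$ for every $uw\in P$ with $u<v<w$. Every $a\in S$ has $a^*>v$. If $v$ is unmatched in $P(G)$, then $P(G)=P$, and so $v$ has no neighbour in $S$.

It remains to show that undoing the replacements, one at a time, never lowers the probability that $v$ has no neighbour in the set. Consider the step that puts $w$ back in place of $u$, and a graph in which $v$ has no neighbour in the current set. If $vw$ is not an edge, keep the graph. Otherwise shift $vw$ to $vu$, which also replaces some edge $zu\notin P$ by $zw$. If $zw$ blocked $P$, we would have $z<u<w<z^*$, and $zu$ would have blocked $P$ already. So $P(G-v)$ is unchanged. This map is injective, and afterwards $v$ has no neighbour in the new set. □

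## 4 A Lower Bound for Every Ordering

We now show that the constant in Theorem 6 is almost best possible, even if other orders are allowed. For an order $\pi$ of the vertices, let $C_\pi$ be the cover found by scanning in that order. Put

$$\rho_0=\frac{e-1+e^{-e}}{e-3/2}=1.46457\ldots$$

The idea is to hide the degrees of a sparse random graph by padding them all to the same value.

**Theorem 11.** *For every $\varepsilon>0$ there are degree sequences with $n\to\infty$ such that, for each order $\pi$ chosen before the edges, a uniform realization has $Opt=\Theta(n)$ and $|C_\pi|\ge(\rho_0-\varepsilon)\,Opt$ with probability $1-e^{-\Omega(n)}$.*

*Proof.* Let $d=\lfloor N^{1/3}\rfloor$ and $m_0=\lfloor eN/2\rfloor$. Take disjoint sets $U$ and $Z$ with $|U|=N$ and $|Z|=2d$. Let $\mathcal F$ be the family of graphs on $U\cup Z$ in which every vertex of $U$ has degree $d$ and the degrees in $Z$ sum to $dN-2m_0$. Given the first condition, the second is equivalent to $m(U)=m_0+m(Z)$.

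Choose $G$ uniformly from $\mathcal F$ and condition on $G[Z]$. Then $m(U)$ is a fixed number $m_1=m_0+o(N)$. A graph on $U$ with $m_1$ edges and degrees $r_v$ occurs as $G[U]$ with probability proportional to

$$\prod_{v\in U}\binom{2d}{d-r_v}\Big/\binom{2d}{d}.$$

This weight is at most $1$. It is at least $\exp(-O(N\ln^2N/d))=e^{-o(N)}$ when all $r_v\le\ln N$, which holds for most graphs with $m_1$ edges. So any event for $G[U]$ is at most $e^{o(N)}$ times as likely as it is in $G(N,m_1)$.

Fix an order of $U$. In $G(N,m_1)$, a vertex followed by $xN$ others has a later neighbour with probability $1-e^{-ex}+o(1)$. Integrating over $x$, and using Fact 2 with $c=e$ and $\omega=1$, we find that in this model

$$\mathbb E|C|=\frac{e-1+e^{-e}}e\,N+o(N),\qquad\mathbb E\,\tau=\frac{e-3/2}e\,N+o(N).$$

Fix $\eta>0$. By Fact 1(b) and the comparison above, $|C(G[U])|$ and $\tau(G[U])$ are both within $\eta N$ of these leading terms with probability $1-e^{-\Omega(N)}$.

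Membership in $\mathcal F$ depends only on the degrees. By averaging, there is one assignment of degrees for which the same probability bound holds. All vertices of $U$ have the same degree, so by symmetry the bound holds for each fixed order of $U$. Finally, $C_\pi$ contains $C(G[U])$ for the order that $\pi$ induces on $U$, and $\tau(G[U])\le Opt\le\tau(G[U])+2d$. Taking $\eta$ small completes the proof. □

Thus the best constant in Theorem 6 lies between $\rho_0>1.4645$ and $\rho<1.4654$, and no other order can improve on decreasing degree by as much as $0.001$. The two bounds are values of the same quotient (1), at $c=e$ and at its maximum, which is numerically near $c=2.94$. Fact 2 does not cover that range, and we leave the exact constant open.
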